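# On the Damped Primal-Dual Active Set Method and its Mesh Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual active set method slows down under mesh refinement when it is applied to obstacle problems. We show that, for one-sided constraints and a suitable feasible starting point, this can be cured by the choice of step lengths alone. For linear complementarity problems with an M-matrix of any size, $N$ suitably damped steps leave a maximum-norm error of at most $1/(N+1)$ times the distance from the starting point to the unconstrained solution. No step lengths guarantee a smaller factor. We then consider the finite difference obstacle problem on a cube, with a smooth load, a smooth free boundary and strict complementarity. Here a mesh-independent number of short steps, followed by $O(\log(1/h))$ steps of any fixed length below $1/2$, reaches the accuracy of the underlying Poisson discretization. The constant $1/2$ cannot be increased.

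## 1 Introduction

We consider the complementarity problem

$$x\ge 0,\qquad f(x)=Ax+q\ge 0,\qquad (f(x),x)=0 \tag{1.1}$$

in $\mathbb R^m$. For every $c>0$ it is equivalent to

$$F(x)=\min(f(x),cx)=0. \tag{1.2}$$

The main example is the discretized obstacle problem, where $A=-\Delta_h$.

Ito and Kunisch [IK] globalize the semi-smooth Newton method for (1.2) by shortening the primal-dual active set step. If $A$ is an M-matrix this seems unnecessary, since full steps converge from every starting point [HIK] and terminate after $O(m)$ iterations [BMZ]. For obstacle problems, however, full steps are slow. They overestimate the contact set, and the surplus is released by only one layer of nodes per iteration. Papadopoulos and Hintermüller [PH] prove this peeling property and observe that the iteration count doubles with each mesh refinement.

We ask whether damping, which was introduced to secure convergence, can accelerate a method that already converges. More precisely, *can the step lengths alone make the primal-dual active set method mesh independent, and how long may the steps be?*

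In Section 2 we give step lengths with error factor $1/(N+1)$ after $N$ steps, for every M-matrix and every starting point satisfying (A.2) below. In Section 3 we treat obstacle problems that satisfy the regularity assumption (A.3). After a mesh-independent initial phase, any fixed step length below $1/2$ gives linear convergence, uniformly in $h$, down to the discretization error. For lengths near $1/2$, a mesh refinement therefore adds about one iteration to the bound. In Section 4 we show that both $1/(N+1)$ and $1/2$ are optimal.

Earlier work on line searches for (1.2), such as [IK, DFG], concerns descent and convergence. The remedies for mesh dependence that we know of change the problem or the linear systems. They include regularization [HK], multigrid [Ho] and proximal Galerkin methods [KMZ]. For symmetric M-matrices there is also an interior point method with $\tilde O(m^{1/3})$ iterations [V]. We are not aware of an earlier dimension-free error bound for the unmodified active set directions on the class of M-matrices.

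Three classical ideas enter the proofs: the monotonicity of policy iteration [BMZ, HIK], the monotonicity of parametric complementarity problems with M-matrices [Co], and the quadratic growth argument for the obstacle problem [Ca].

Inequalities between vectors are understood coordinatewise, and $\mathbf 1=(1,\dots,1)^T$. We use the following assumptions.

- **(A.1)** $A$ is a nonsingular M-matrix, not necessarily symmetric.
- **(A.2)** The residual $r=f(x^0)$ satisfies $0\le r\le cx^0$ and $Ar\le cr$.

Any $x^0>0$ with $f(x^0)\ge0$ satisfies (A.2) once $c\ge\max_i\max(A_{ii},r_i/x^0_i)$. In Section 3, (A.2) holds with $c$ independent of the mesh.

Under (A.1), problem (1.1) has a unique solution $x^*$, and all principal submatrices of $A$ have nonnegative inverses [CPS]. This yields the comparison principle

$$\text{if for each } i \text{ either } e_i\ge0 \text{ or } (Ae)_i\ge 0,\text{ then } e\ge0. \tag{1.3}$$

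In particular, $x\ge0$ and $f(x)\ge0$ imply $x\ge x^*$.

**Algorithm.** Choose $c>0$ and $x^0$. For $k=0,1,\dots$:

(i) Set $\mathcal A_k=\{i: cx^k_i<f_i(x^k)\}$ and let $\mathcal I_k$ be its complement. Determine $y^k$ from
$$y^k=0 \text{ on }\mathcal A_k,\qquad f(y^k)=0\text{ on }\mathcal I_k .$$

(ii) Choose $\alpha_k\in(0,1]$ and set $x^{k+1}=x^k+\alpha_k(y^k-x^k)$.

The direction is that of [IK, (3.2)]. Our step lengths are prescribed in advance, and we do not claim that they pass the Armijo test for $|F|^2$ used there. We write

$$\tau_0=1,\qquad \tau_{k+1}=(1-\alpha_k)\tau_k ,$$

so that $\alpha_k\tau_k=\tau_k-\tau_{k+1}$.

## 2 Damped Steps for M-Matrices

This section contains the dimension-free estimate. Observe that $A^{-1}r$ is the difference between $x^0$ and the solution of $f(x)=0$.

**Theorem 2.1.** *Suppose that (A.1) holds.*

(a) *For all $x^0$, $c$ and step lengths, $y^k\le y^{k+1}\le x^*$. Every $i\in\mathcal A_k$ with $f_i(y^k)>0$ belongs to $\mathcal A_{k+1}$.*

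(b) *If (A.2) holds, $\delta>0$, and $\alpha_j\tau_j\le\delta$ for all $j<k$, then*
$$-\delta A^{-1}r\le x^k-x^*\le\tau_kA^{-1}r .$$

(c) *If (A.2) holds and $\alpha_k=1/(N+1-k)$ for $0\le k<N$, then, coordinatewise,*
$$|x^N-x^*|\le \frac{A^{-1}r}{N+1}.$$

*Proof.* (a) We have $x^*-y^k\ge0$ on $\mathcal A_k$ and $A(x^*-y^k)=f(x^*)\ge0$ on $\mathcal I_k$. Hence $y^k\le x^*$ by (1.3).

The map $\pi(x)=f(x)-cx$ is affine, so
$$\pi(x^{k+1})=(1-\alpha_k)\pi(x^k)+\alpha_k\pi(y^k).$$
For $i\in\mathcal I_k\cap\mathcal A_{k+1}$ this forces $\pi_i(y^k)>0$, that is, $y^k_i<0$. For $i\in\mathcal A_k\cap\mathcal I_{k+1}$ it forces $f_i(y^k)=\pi_i(y^k)\le0$, which proves the last assertion of (a). Thus $y^{k+1}-y^k\ge0$ on $\mathcal A_{k+1}$ and $A(y^{k+1}-y^k)\ge0$ on $\mathcal I_{k+1}$, and (1.3) applies.

(b) By (a), $x^{k+1}-x^*\le(1-\alpha_k)(x^k-x^*)$. Since $A(x^0-x^*)\le r$, the upper bound follows.

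For the lower bound set
$$p=r-\tfrac1cAr\ge0,\qquad g=A^{-1}p,\qquad u^k=x^k-\tfrac{\tau_k}{c}\,r .$$
Then $0\le g\le A^{-1}r$ and
$$u^{k+1}=(1-\alpha_k)u^k+\alpha_ky^k. \tag{2.1}$$
Let $\mathcal B_k=\mathcal A_0\cup\dots\cup\mathcal A_k$, and let $\mathcal J_k$ be its complement. By (A.2), $\mathcal B_0=\emptyset$. On $\mathcal J_k$ we have $f(x^j)=\tau_jr$ for $j\le k+1$. Consequently
$$u^k\ge0,\quad f(u^k)=\tau_kp,\quad f(u^{k+1})=\tau_{k+1}p\quad\text{on }\mathcal J_k, \tag{2.2}$$
and
$$\mathcal J_k\cap\mathcal A_{k+1}=\{i\in\mathcal J_k: u^{k+1}_i<0\}. \tag{2.3}$$

If an index becomes active for the first time at step $j$, then $u^j_i<0=y^j_i$. By (2.1) and (a), the inequality $u_i^k\le y_i^k$ persists for all $k\ge j$. Hence
$$y^k\ge0\quad\text{and}\quad u^{k+1}\ge u^k\quad\text{on }\mathcal B_k. \tag{2.4}$$
The vector $e=u^{k+1}-u^k+\alpha_k\tau_kg$ is nonnegative on $\mathcal B_k$ and satisfies $Ae=0$ on $\mathcal J_k$. Therefore
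$$u^{k+1}\ge u^k-\alpha_k\tau_k\,g. \tag{2.5}$$

Let $U(\tau)$ solve (1.1) with $f$ replaced by $f-\tau p$. By (1.3) it is nondecreasing in $\tau$. Moreover $U(0)=x^*$ and $U(1)=u^0$. We claim that
$$u^k\ge U(\tau_k)-\delta g. \tag{2.6}$$
This holds for $k=0$. Suppose that it holds for $k$ and that $\alpha_k\tau_k\le\delta$. Set $e=u^{k+1}+\delta g-U(\tau_{k+1})$ and distinguish three cases.

- If $i\in\mathcal B_k$, then $e_i\ge0$ by (2.4) and the monotonicity of $U$.
- If $i\in\mathcal J_k$ and $U_i(\tau_{k+1})=0$, then $e_i\ge u^k_i\ge0$ by (2.5).
- If $i\in\mathcal J_k$ and $U_i(\tau_{k+1})>0$, then $(Ae)_i=\delta p_i\ge0$ by (2.2).

Thus $e\ge0$, which proves (2.6). It follows that $x^k\ge u^k\ge x^*-\delta A^{-1}r$.

(c) Here $\tau_k=1-k/(N+1)$, so (b) applies with $\delta=\tau_N=1/(N+1)$. $\square$

**Remark 2.1.** (i) Indices may be activated wrongly at every step. The content of (2.6) is that the resulting errors do not accumulate.

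(ii) For $A=-\Delta_h$ on the unit cube, $\|A^{-1}r\|_\infty\le\|r\|_\infty/8$. The bound is then mesh independent without any assumption on the contact set.

## 3 Obstacle Problem

We now show that the rate becomes linear when the free boundary is smooth. Let $D=(0,1)^n$, let $\mu\in C^\infty(\bar D)$, and let $\chi\in C(\partial D)$ be positive. Let $w\in C(\bar D)\cap C^{1,1}_{\rm loc}(D)$ solve

$$\min(-\Delta w+\mu,\;w)=0\ \text{ in }D,\qquad w=\chi\ \text{ on }\partial D. \tag{3.1}$$

A problem with a smooth obstacle lying strictly below the boundary values takes this form after the obstacle is subtracted. We assume:

- **(A.3)** The contact set $\Lambda=\{w=0\}$ is the closure of a nonempty open set with $C^\infty$ boundary $\Gamma$, and $\mu>0$ on $\Lambda$.

Vectors are now functions on the interior nodes of the uniform grid of width $h$. We set $f(x)=-\Delta_hx+\mu$, where $\Delta_h$ is the $(2n+1)$-point Laplacian and $x$ is extended by $\chi$ to the boundary nodes. Then (A.1) holds and $A\mathbf 1\ge0$.

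Let $w^\circ$ solve $-\Delta w^\circ+\mu=0$ with boundary values $\chi$, and let $f(x^\circ)=0$. We measure the discretization error by

$$\eta_h=h^2+\|x^\circ-w^\circ\|_\infty .$$

This quantity does not involve the constraint, and it is $O(h^2)$ if $w^\circ\in C^4(\bar D)$. In all cases $\eta_h\to0$. Indeed, dilating $w^\circ$ slightly about the centre of $D$, mollifying, and adding or subtracting a small positive concave quadratic gives smooth strict super- and subsolutions arbitrarily close to $w^\circ$. For small $h$ they enclose $x^\circ$.

The function $\varphi(\xi)=\prod_j\sin(\pi\xi_j)$ satisfies $A\varphi=\lambda_h\varphi$ with $0<\lambda_h\le n\pi^2$. We fix $c>n\pi^2$ and define the starting point by

$$f(x^0)=M\varphi. \tag{3.2}$$

Then (A.2) reduces to $x^\circ+M(\lambda_h^{-1}-c^{-1})\varphi\ge0$. Since $w^\circ>0$ near $\partial D$, we can fix $M>0$ so that this holds for all small $h$.

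**Theorem 3.1.** *Assume (A.3), let $c$, $M$ and $x^0$ be as above, and let $0<\alpha<\frac12$. There exist $\delta,h_0,C>0$, depending only on $n,\mu,\chi,c,M,\alpha$, with the following property. If $h\le h_0$ and*
$$\alpha_k\le\alpha,\qquad \alpha_k\tau_k\le\delta\qquad\text{for all }k, \tag{3.3}$$
*then for all $k$*
$$\|y^k-x^*\|_\infty\le C(\tau_k^2+\eta_h),\qquad \|x^k-x^*\|_\infty\le C(\tau_k+\eta_h).$$
*In particular, the choice $\alpha_k=\min(\alpha,\delta/\tau_k)$ gives $\|y^k-x^*\|_\infty\le2C\eta_h$ for*
$$k\ge 1+\frac1\delta+\frac{\log h}{\log(1-\alpha)} .$$

The proof occupies the next two subsections. We write
$$\tau_kp=s_k\varphi,\qquad s_k=M(1-\lambda_h/c)\,\tau_k,$$
so that $s_k$ and $\tau_k$ are comparable uniformly in $h$. We denote by $U_s$ the solution of (1.1) with $f$ replaced by $f-s\varphi$. Constants $C$ and smallness conditions depend only on the data listed in the theorem.

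For a set $J$ of nodes, $\partial J$ consists of the interior nodes outside $J$ that have a neighbour in $J$. *Comparison on $J$* means the following consequence of (A.1): if $Ae\ge0$ on $J$ and $e\ge0$ on $\partial J$, then $e\ge0$ on $J$.

### 3.1 Discrete Barriers

Let $\Omega=D\setminus\Lambda$, and let $\rho$ be the signed distance to $\Gamma$, positive in $\Omega$. Let $v$ solve $-\Delta v=\varphi$ in $\Omega$ with $v=0$ on $\partial\Omega$. By Hopf's lemma, $V=\partial_\rho v/\mu$ is positive on $\Gamma$. Extend $V$ to a smooth positive function on $\bar D$ and set

$$t=\rho/V,\qquad a=\mu V^2/2 .$$

The function $t$ is Lipschitz and $\Lambda=\{t\le0\}$. Let $z$ be harmonic in $\Omega$, with $z=a$ on $\Gamma$ and $z=0$ on $\partial D$. Fix $a_0>0$ such that $a\ge a_0$ on $\Lambda$ and $w+z\ge a_0$ on $\bar\Omega$.

Here $V$ is the speed of the free boundary when $\mu$ is replaced by $\mu-s\varphi$. Expansions of this kind are known for the continuous problem, see [SS]. We derive the discrete version that we need.

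The restrictions of $w,v,z$ to $\Omega$ are smooth up to $\Gamma$. Extend them smoothly over $\Lambda$ to functions $\tilde w,\tilde v,\tilde z$. Since $w=0$ and $\nabla w=0$ on $\Gamma$, Taylor's formula gives

$$\tilde w=at^2+O(|t|^3),\qquad \tilde v=2at+O(t^2),\qquad \tilde z=a+O(|t|) \tag{3.4}$$

near $\Gamma$. Define grid functions by

$$f(w_h)=\mu-\Delta\tilde w,\qquad Av_h=-\Delta\tilde v,\qquad Az_h=-\Delta\tilde z .$$

The functions $\tilde w-w^\circ$, $\tilde v-\varphi/(n\pi^2)$ and $\tilde z$ vanish on $\partial D$ and are harmonic near it. By odd reflection they are smooth on $\bar D$. Consistency and stability of the scheme therefore give

$$\|w_h-\tilde w\|_\infty+\|v_h-\tilde v\|_\infty+\|z_h-\tilde z\|_\infty\le C\eta_h. \tag{3.5}$$

**Lemma 3.1.** *There is a constant $C_0$ such that, for small $\sigma\ge\sqrt{\eta_h}$, $0\le s\le\sigma$ and $|\kappa|\le\sigma^2$, the grid functions*
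$$W^\pm_{s,\kappa}=w_h+sv_h+\kappa z_h\mp C_0\,\sigma\min(\rho,0)^2$$
*satisfy:*

(a) *$f(W^-_{s,\kappa})\le s\varphi\le f(W^+_{s,\kappa})$ on $\{t\ge-\sigma\}$;*

(b) *$|W^\pm_{s,\kappa}-a(t^2+2st+\kappa)|\le C(\sigma^3+\eta_h)$ on $\{|t|\le\sigma\}$;*

(c) *$W^\pm_{s,\kappa}\ge a_0\kappa-C\eta_h$ on $\{t\ge0\}$, provided that $\kappa\ge0$.*

*Proof.* Parts (b) and (c) follow from (3.4), (3.5) and the inequality $w+sv+\kappa z\ge\kappa(w+z)$ on $\bar\Omega$.

For (a), the residual $f(w_h+sv_h+\kappa z_h)-s\varphi$ vanishes on $\{t\ge0\}$ and is $O(\sigma)$ on $\{-\sigma\le t<0\}$. On the first set $\Delta_h\min(\rho,0)^2\ge0$. For real $b$ and $e\ge0$ one has
$$(e+b)_+^2+(e-b)_+^2-2e^2\ge b^2.$$
Taking $e=-\rho$ and $b=h\partial_j\rho$, we obtain on the second set
$$\Delta_h\min(\rho,0)^2\ge|\nabla\rho|^2-C\sigma\ge\tfrac12.$$
A sufficiently large $C_0$ gives (a). $\square$

**Lemma 3.2.** *Let $h$ and $s\ge0$ be small.*

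(a) *Suppose that $u\ge0$ and $f(u)=s\varphi$ on $J$, and that $u\le0$ off $J$. Then*
$$J\cup\partial J\subset\{t\ge-s-C(s^{3/2}+\sqrt{\eta_h})\},\qquad u\le C(s^2+\eta_h)\ \text{ on }\Lambda .$$

(b) *If $s\ge\sqrt{\eta_h}$, then $U_s\ge a_0\min(t+s,s)^2-C(s^3+\eta_h)$ on $\{t>-s\}$.*

(c) *$x^*\ge w-C\eta_h$ on $\{t>0\}$.*

*Proof.* (a) For small $s$ we have $\mu-s\varphi\ge\mu_0>0$ on $\Lambda$. Thus $\Delta_hu\ge\mu_0$ on $J\cap\Lambda$, and $u_+$ is discretely subharmonic on $\Lambda$. We first show that, for $b,E\ge0$,

$$u\le E\text{ on }\{t\le-b\}\quad\Longrightarrow\quad J\cup\partial J\subset\{t\ge-b-C(\sqrt E+h)\}. \tag{3.6}$$

Let $\xi_0\in J$ be the centre of an open ball $B\subset\Lambda$ of radius $\ell$. The function $u-\frac{\mu_0}{2n}|\xi-\xi_0|^2$ is subharmonic on $J\cap B$, nonnegative at $\xi_0$, and negative off $J$. Hence $u\ge\mu_0\ell^2/(2n)$ at some node within distance $\ell+h$ of $\xi_0$. Since $t$ is Lipschitz, (3.6) follows.

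Next we obtain a rough bound. Given $\varepsilon>0$, dilation and mollification as above produce $\hat w\in C^\infty(\bar D)$ with $w\le\hat w\le w+\varepsilon$ and $-\Delta\hat w+\mu>0$ on $\bar D$. For small $s$ and $h$ we have $f(\hat w)\ge s\varphi$, and (1.3) gives $u\le\hat w$. In particular $u\le\varepsilon$ on $\Lambda$. By (3.6), the number
$$\sigma=\max\Big(s+\sqrt{\eta_h},\ \max_{J\cup\partial J}(-t)\Big)$$
tends to zero with $s$ and $h$, uniformly in $u$ and $J$.

Use Lemma 3.1 with this $\sigma$ and $\kappa=s^2$. On $\partial J$ we have $W^+_{s,s^2}\ge-C(\sigma^3+\eta_h)$, so comparison on $J$ yields
$$u\le a(t+s)^2+C(\sigma^3+\eta_h)\quad\text{on }J\cap\Lambda. \tag{3.7}$$
Thus $u_+\le C(\sigma^3+\eta_h)$ at those nodes of $\{t\le-s\}$ that have a neighbour outside this set. By subharmonicity the bound holds on all of $\{t\le-s\}$. Now (3.6) gives
$$J\cup\partial J\subset\{t\ge-s-C(\sigma^{3/2}+\sqrt{\eta_h})\}.$$
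As $\sigma$ is small, this implies $\sigma\le C(s+\sqrt{\eta_h})$. Together with (3.7), both assertions follow.

(b) Let $J=\{t>-s\}$, so that $|t+s|\le Ch$ on $\partial J$. Take $\sigma=Cs$ with $C$ large enough that $\partial J\subset\{|t|\le\sigma\}$. Then $W^-_{s,s^2}\le C(s^3+\eta_h)$ on $\partial J$. Since $U_s\ge0$ and $f(U_s)\ge s\varphi$, comparison gives $U_s\ge W^-_{s,s^2}-C(s^3+\eta_h)$ on $J$. Apply Lemma 3.1(b) and (c).

(c) On $J=\{t>0\}$ we have $f(w_h)=0\le f(x^*)$, and $w_h\le C\eta_h$ on $\partial J$. Use comparison and (3.5). $\square$

Applying part (a) to $u=x^*$, $J=\{x^*>0\}$ and $s=0$, we find $C_1$ such that $x^*=0$ on $\{t<-C_1\sqrt{\eta_h}\}$.

**Lemma 3.3.** *Let $h$ and $s_k$ be small, and suppose that $\mathcal B_k\subset\{t<-C_1\sqrt{\eta_h}\}$. Then $f(u^k)\ge0$ at all nodes, and $u^k\le u^{k+1}\le0$ on $\mathcal B_k$. Moreover, Lemma 3.2(a) applies to $(u^k,\mathcal J_k,s_k)$, and*
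$$0\le x^*-y^k\le C(s_k^2+\eta_h).$$

*Proof.* Let $j\le k$. On $\mathcal B_j$ we have $0\le y^j\le x^*=0$. Since $y^j\le x^*$ everywhere and the off-diagonal entries of $A$ are nonpositive, $f(y^j)\ge f(x^*)\ge0$ on $\mathcal B_j$. On $\mathcal J_j$ we have $f(y^j)=0$. The assertions on $u^k$ and $u^{k+1}$ now follow from (2.1)–(2.3).

By Lemma 3.2(a), $\mathcal J_k\cup\partial\mathcal J_k\subset\{t\ge-\sigma\}$ with $\sigma=C(s_k+\sqrt{\eta_h})$. On $\partial\mathcal J_k$ we have $y^k=0$ and $W^-_{0,0}\le C\sigma^2$. Comparison gives $y^k\ge W^-_{0,0}-C\sigma^2\ge-C'\sigma^2$ on $\mathcal J_k$. The vector $y^k+C'\sigma^2\mathbf 1$ is therefore nonnegative and has nonnegative residual. Hence it dominates $x^*$. $\square$

An active node may carry a negative value of $u^k$. The next lemma shows that this value is negligible if the node has a neighbour in $\mathcal J_k$. No regularity of $\mathcal J_k$ is required. We write $\Delta_1$ for the Laplacian on $\mathbb Z^n$.

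**Lemma 3.4.** *For all $K,\varepsilon>0$ there is an integer $L$ with the following property. Let $|\psi|\le K$ on $\{\zeta\in\mathbb Z^n:|\zeta|_\infty\le L+1\}$, and let $\psi(0)\ge0$. Suppose that on $\{|\zeta|_\infty\le L\}$ we have $\Delta_1\psi\le1/L$, and $\Delta_1\psi\ge0$ at the origin and wherever $\psi>0$. Then $\psi\ge-\varepsilon$ at the neighbours of the origin.*

*Proof.* Otherwise a subsequence of counterexamples with $L\to\infty$ converges pointwise to a bounded superharmonic function $\psi$ on $\mathbb Z^n$. It is harmonic at $0$ and on $\{\psi>0\}$. It satisfies $\psi(0)\ge0$, and $\psi\le-\varepsilon$ at some neighbour of $0$.

Let $P$ denote averaging over neighbours. Then $P^j\psi$ decreases to a bounded harmonic function, which is a constant $b$ by the discrete Liouville theorem. Since $\psi\ge b$, we have $b<0$ and $\psi_+\le\psi-b$. The function $\psi_+$ is subharmonic, so
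$$\psi_+\le P^j\psi_+\le P^j\psi-b\to0 .$$
Thus $\psi\le0$, and $0\le\psi(0)=P\psi(0)<0$, a contradiction. $\square$

### 3.2 Steps Shorter than One Half

The following heuristic explains the threshold. Near $\Gamma$, the iterate $u^{k+1}$ resembles a parabola $a(t^2+2s_{k+1}t+\kappa)$, whose roots add up to $-2s_{k+1}$. One root is the edge of the old active set, which lies in $\{t\ge-s_k\}$. The other root is therefore at most $s_k-2s_{k+1}=-(1-2\alpha_k)s_k$. It lies inside the contact set if $\alpha_k<\frac12$.

*Proof of Theorem 3.1.* Set $R=4(1-\alpha)/(1-2\alpha)\ge4$. By (3.3) we have $s_j\le2s_{j+1}$, and for $\gamma>0$
$$s_{j+1}\ge R\gamma/2\quad\Longrightarrow\quad s_j\le2s_{j+1}-2\gamma. \tag{3.8}$$
Consider the statement
$$H(\gamma):\qquad \mathcal B_k\subset\{t<-\gamma\}\quad\text{for all $k$ with } s_k\ge R\gamma .$$
We prove it for $L_0\sqrt{\eta_h}\le\gamma\le6R\gamma_0$. The small constant $\gamma_0$ and the large constant $L_0$ are chosen first, and $\delta$ and $h_0$ afterwards.

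*Step 1: $H(\gamma)$ holds for $\gamma_0\le\gamma\le6R\gamma_0$.* Let $s_k\ge R\gamma$ and $j\le k$. By (2.6) and Lemma 3.2(b),
$$u^j\ge U_{2\gamma}-C\delta\ge a_0\gamma^2-C(\gamma^3+\eta_h+\delta)\quad\text{on }\{t\ge-\gamma\}.$$
The right side is positive if $\gamma_0$ is small and $\delta,\eta_h$ are small relative to $\gamma_0^2$. By (2.3), none of these nodes belongs to $\mathcal B_k$.

It now suffices to show that $H(\gamma)$ and $H(3R\gamma)$ imply $H(\gamma/2)$ whenever $L_0\sqrt{\eta_h}\le\gamma\le2\gamma_0$.

We take $\gamma_0$ so small that $s_0\ge R\gamma$. If $s_j\ge R\gamma$ for all $j$, there is nothing to prove. Otherwise let $k$ be the last index with $s_k\ge R\gamma$, so that $s_k<2R\gamma$. In Steps 2 and 3, $j$ ranges over the indices $j\ge k$ with $s_j\ge R\gamma/2$. We must show that
$$\mathcal B_j\subset\{t<-\gamma/2\}. \tag{3.9}$$
Set $\varepsilon=a_0/4$.

*Step 2: (3.9) implies*
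$$\mathcal J_j\cup\partial\mathcal J_j\subset\{t\ge-s_j-\gamma\},\qquad u^j\ge-\varepsilon\gamma^2\ \text{ on }\partial\mathcal J_j. \tag{3.10}$$
For $L_0\ge2C_1$, Lemma 3.3 applies. Lemma 3.2(a) then gives the inclusion, for small $\gamma_0$ and large $L_0$. It also gives $u^j\le C\gamma^2$ on $\Lambda$.

Consider a node of $\mathcal B_j$ with $t\ge-3R\gamma$, and suppose that it first became active at step $l+1$. By $H(3R\gamma)$ we have $s_{l+1}<3R^2\gamma$, so $s_l<6R^2\gamma$. Lemma 3.3 at step $l$ gives $y^l\ge-C\gamma^2$. By (2.1), (2.2) and (2.4), $u^j\ge u^{l+1}\ge-C\gamma^2$ at this node. Hence
$$|u^j|\le K\gamma^2\quad\text{on }\{-3R\gamma\le t\le0\},$$
with $K$ independent of $\gamma$, $j$, $h$ and $L_0$.

Let $L$ be given by Lemma 3.4. Apply that lemma to $u^j/\gamma^2$ on the rescaled grid, centred at a node of $\mathcal J_j$ adjacent to a given node of $\partial\mathcal J_j$. Since $h\le\gamma/L_0$, the required box lies in $\{-3R\gamma\le t\le0\}$ for large $L_0$. In this box
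$$\frac{h^2}{\gamma^2}\Delta_hu^j=\frac{h^2}{\gamma^2}\big(\mu-f(u^j)\big)\le\frac{\|\mu\|_\infty}{L_0^2}\le\frac1L .$$
The centre and all nodes with $u^j>0$ belong to $\mathcal J_j$, and there $\Delta_hu^j=\mu-s_j\varphi\ge0$. This proves (3.10).

*Step 3: induction on $j$.* With $\sigma=3R\gamma$, define
$$Z^j=W^-_{s_j,\;\gamma(2s_j-\gamma)}-2\varepsilon\gamma^2 .$$
We choose $\gamma_0$ and $L_0$ so that the terms $O(\gamma^3+\eta_h)$ below are at most $\varepsilon\gamma^2$ in modulus. By Lemma 3.1, $f(Z^j)\le s_j\varphi$ on $\{t\ge-\sigma\}$, and
$$Z^j=a(t+\gamma)(t+2s_j-\gamma)-2\varepsilon\gamma^2+O(\gamma^3+\eta_h)\quad\text{on }\{|t|\le\sigma\}. \tag{3.11}$$
Since $s_j\ge2\gamma$, formula (3.11) and Lemma 3.1(c) give
$$Z^j\ge(a_0-3\varepsilon)\gamma^2>0\quad\text{on }\{t\ge-\gamma/2\}. \tag{3.12}$$
We prove (3.9) together with
$$u^j\ge Z^j\quad\text{on }\mathcal J_j\cup\partial\mathcal J_j. \tag{3.13}$$

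For $j=k$, (3.9) follows from $H(\gamma)$. On $\partial\mathcal J_k$ we have $-s_k-\gamma\le t<-\gamma$, so the product in (3.11) is nonpositive. Thus $Z^k\le-\varepsilon\gamma^2\le u^k$ there, and comparison on $\mathcal J_k$ gives (3.13).

Assume (3.9) and (3.13) for $j$, and let $s_{j+1}\ge R\gamma/2$. Note that
$$Z^j-Z^{j+1}=(s_j-s_{j+1})(v_h+2\gamma z_h).$$
At a node of $\partial\mathcal J_j$ there are two cases.

- If $v_h+2\gamma z_h\ge0$, then $u^{j+1}\ge u^j\ge Z^j\ge Z^{j+1}$.
- If $v_h+2\gamma z_h<0$, then $t+\gamma\le C\gamma^2$ by (3.4) and (3.5). By (3.8)–(3.10), $0\le t+2s_{j+1}-\gamma\le4R\gamma$. The product in (3.11), taken at step $j+1$, is thus at most $C\gamma^3$. Hence $Z^{j+1}\le-\varepsilon\gamma^2\le u^j\le u^{j+1}$.

By (2.2) and comparison, $u^{j+1}\ge Z^{j+1}$ on $\mathcal J_j\cup\partial\mathcal J_j$. This set contains $\mathcal J_{j+1}\cup\partial\mathcal J_{j+1}$, so (3.13) holds for $j+1$. By (3.12) and (2.3), so does (3.9). This proves $H(\gamma/2)$.

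*Step 4: the error bounds.* If $RL_0\sqrt{\eta_h}\le s_k\le R\gamma_0$, then $H(s_k/R)$ and Lemma 3.3 give the bound for $y^k$.

If $s_k<RL_0\sqrt{\eta_h}$, then for small $h$ some earlier $s_l$ lies between $RL_0\sqrt{\eta_h}$ and $2RL_0\sqrt{\eta_h}\le R\gamma_0$. Hence $0\le x^*-y^k\le x^*-y^l\le C\eta_h$.

If $s_k>R\gamma_0$, we use $0\le x^*-y^k\le x^0-y^0=A^{-1}r$ and enlarge $C$.

Finally, $x^0\ge x^*$ and $\tau_j\le2\tau_{j+1}$ give
$$x^*-x^k\le\sum_{j<k}\alpha_j\frac{\tau_k}{\tau_{j+1}}\,C(\tau_j^2+\eta_h)\le C(2\tau_k+\eta_h).$$
The opposite bound is in Theorem 2.1(b).

For $\alpha_k=\min(\alpha,\delta/\tau_k)$, at most $1/\delta$ steps are shorter than $\alpha$. Thus $\tau_k\le h$ for the stated $k$. $\square$

**Remark 3.1.** (i) Every constant step length not exceeding $\min(\alpha,\delta)$ satisfies (3.3). A fixed damping factor therefore already gives a mesh-independent linear rate down to $O(\eta_h)$.

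(ii) The proof gives no explicit value of $\delta$. We also do not claim exact termination in $O(\log(1/h))$ steps.

## 4 Lower Bounds

Both results of this section use the peeling effect analysed in [PH], in the form given by Theorem 2.1(a). If a node and all its neighbours are active and $q_i>0$, then $f_i(y^k)=q_i>0$. The node then stays active in the next step, whatever the step length.

### 4.1 General M-Matrices

**Theorem 4.1.** *Let $N\ge1$ and $0<\varepsilon<1/(N+1)$. There exist a symmetric tridiagonal nonsingular M-matrix $A$, a vector $q$, and $x^0>0$ with $r=f(x^0)\ge0$ and $\|A^{-1}r\|_\infty=1$, such that*
$$\|x^N-x^*\|_\infty\ge\varepsilon$$
*for every $c>0$ and all $\alpha_0,\dots,\alpha_{N-1}\in(0,1]$.*

*Proof.* Define $\kappa>0$ by $\varepsilon+4\kappa=1/(N+1)$, and set $L=N+2$. Let $T$ be the $L\times L$ matrix $\operatorname{tridiag}(-1,2,-1)$ with its last diagonal entry replaced by $1$. Then $T\mathbf 1=(1,0,\dots,0)^T$. The problem is the direct sum of three kinds of blocks.

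1. The scalar block $f(x)=x$ with $x^0=1$.
2. For each $b\in\kappa\mathbb N\cap(0,1)$, the block $f(x)=T(x+\phi)$ with $x^0=\mathbf 1-\phi$. Here $\phi_1=b$ and $\phi_l=b-\varepsilon-\kappa2^{-l}$ for $l\ge2$. Its solution is $b\mathbf 1-\phi$.
3. The block $f(x)=\beta T(x+\phi)$ with $\phi_l=-2-2^{-l}$ and $x^0=T^{-1}\mathbf 1/\|T^{-1}\mathbf 1\|_\infty-\phi$. Here $\beta$ is so large that $f(x^0)>x^0/\kappa$. Its solution is $-\phi$.

In blocks of the second and third kind, $q_l>0$ for $l\ge3$. Once all nodes of such a block are active, the nodes $l\ge j+2$ are still active $j$ steps later. In particular, node $L$ stays active up to step $N$.

The error in the first block is $\tau_N$, so we may assume that $\tau_N<\varepsilon<\frac12$.

If $c<1/\kappa$, the third block is entirely active at step $0$. In that block $x^N_L=\tau_Nx^0_L$, and therefore
$$x^*_L-x^N_L\ge2(1-\tau_N)-\tau_N>\tfrac12 .$$

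Now let $c\ge1/\kappa$. Some $k<N$ satisfies $\tau_k-\tau_{k+1}\ge1/(N+1)$. Choose the block of the second kind with $\tau_k-2\kappa<b\le\tau_k-\kappa$. As long as none of its nodes has been active, its iterates are $\tau_j\mathbf 1-\phi$, with residual $(\tau_j,0,\dots,0)^T$. For $j\le k$ we have $c(\tau_j-b)\ge1\ge\tau_j$, so all its nodes are indeed inactive. Since $\tau_{k+1}<b-\varepsilon-2\kappa$, all its nodes are negative and active at step $k+1$. Hence $x^N_L\le0$, whereas $x^*_L>\varepsilon$. $\square$

Thus the factor in Theorem 2.1(c) cannot be improved, even if $c$ and the step lengths are chosen with knowledge of the solution.

### 4.2 Steps Longer than One Half

For every problem covered by Section 3, a single step longer than $1/2$ can destroy mesh independence.

**Theorem 4.2.** *Assume (A.3), and let $c$, $M$ and $x^0$ be as in Section 3. Let $\frac12<\alpha\le1$ and $\delta>0$. There exist $\varepsilon>0$ and step lengths*
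$$\alpha_0,\dots,\alpha_{k_0-1}\le\tfrac14,\qquad \alpha_{k_0}=\alpha,$$
*all independent of $h$ and satisfying $\alpha_k\tau_k\le\delta$, with the following property. For small $h$ and arbitrary later step lengths,*
$$\|y^k-x^*\|_\infty\ge\varepsilon\qquad\text{for all }k\le\varepsilon/h .$$

*Proof.* Fix a small $\bar\tau\le\delta$, and reach $\tau_{k_0}=\bar\tau$ by $k_0\ge\bar\tau^{-3}$ equal decrements of $\tau_k$. The conditions on the step lengths then hold. Let $\eta_h\le\bar\tau^3$ and write $s=s_{k_0}$, which is comparable to $\bar\tau$.

By (2.6) and Lemma 3.2(b), for $j\le k_0$,
$$u^j\ge a_0\min(t+s,s)^2-Cs^3\quad\text{on }\{t>-s\}.$$
Hence $\mathcal B_{k_0}\subset\{t\le-s+Cs^{3/2}\}$. By Lemmas 3.3 and 3.2(a), $\mathcal J_{k_0}\subset\{t\ge-2s\}$, and on $\partial\mathcal J_{k_0}$ we have $|t+s|\le Cs^{3/2}$ and $u^{k_0+1}\le0$.

With $\sigma=2s$, set $Z=W^+_{(1-\alpha)s,\,(1-2\alpha)s^2}$. Then
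$$Z=a(t+s)\big(t-(2\alpha-1)s\big)+O(s^3)\quad\text{on }\{|t|\le2s\}.$$
Thus $Z\ge-Cs^{5/2}$ on $\partial\mathcal J_{k_0}$, and comparison gives $u^{k_0+1}\le Z+Cs^{5/2}$ on $\mathcal J_{k_0}$.

Let $b=(\alpha-\frac12)s$. On the strip $\{0\le t\le b\}$ we obtain
$$u^{k_0+1}\le-asb+Cs^{5/2}<0,$$
provided that $\bar\tau$ was chosen small enough. By (2.3) the whole strip is active at step $k_0+1$.

For small $\bar\tau$ we also have $\mu>0$ on the strip. It therefore loses at most one layer of nodes on each side per step. A node with $|t-b/2|\le b/8$ remains active for at least $b/(Ch)$ steps. By Theorem 2.1(a), $y^k\le0$ at this node for all $k\le b/(Ch)$. By Lemma 3.2(c), $x^*\ge w-C\eta_h$ there, which for small $h$ is bounded below by a positive constant independent of $h$. $\square$

**Remark 4.1.** Theorem 4.2 shows that Theorem 3.1 fails for every $\alpha>\frac12$. It does not assert that every sequence containing longer steps is slow. We leave the case $\alpha=\frac12$ open.
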